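# A Square-Root Law for the Queue Capacity of Priority-Scheduled Networked Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When control loops share a priority queue whose contents must be delivered within one sampling period, the queue capacity $q$ trades link utilization against sampling speed. Carabelli, Blind, Dürr and Rothermel asked how it should be chosen. We answer this for $N$ identical linear plants under their predictive LQR controller. The plants are not open-loop stable and have nondegenerate noise, the bandwidth per loop is fixed, the delay $D$ is small, and the bandwidth–delay product is $\delta\ge1$ packets. We prove that every scheduler, even a centralized one, loses $\Omega(\sqrt D)$ against an ideal link for every $q$. Local priorities attain this order, and the optimal capacity is $\Theta(\sqrt{N\delta})$. For $\delta\to\infty$ we find the exact constants under a regularity condition, which we verify for scalar plants and fully actuated integrators. For scalar integrators the optimal capacity is asymptotically $\sqrt{N\delta/7}$.

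***Index terms*** — networked control systems; scheduling; lower bounds; optimal stopping

## I. Introduction

Networked control systems (NCS) that share a link compete for its bandwidth, and all of them are exposed to its delay. In [1], sensors attach state-dependent priorities to their samples, and a stateless queue forwards $q$ packets in each sampling period. The period must be long enough for the whole batch to arrive. A small queue therefore leaves the link idle, while a large one forces slow sampling. A simulation with identical plants in [1] shows a cost minimum at an intermediate $q$, and the choice of $q$ is left open.

For a single loop, the best use of a given packet rate is well understood. Threshold sampling is compared with periodic sampling in [2], and the design is treated by optimal stopping in [3]. In [4], the multidimensional LQG case is formulated as a free boundary problem, with an explicit solution for integrators. In [5], a Wiener process is sampled over a channel with random delay. For several loops, [6] and [7] coordinate the sensors through a price for transmissions. The sampling interval and forwarding policy of a wireless loop are co-designed by a parameter sweep in [8]. None of these works determines the capacity of a shared queue.

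The loss from checking a stopping rule only on a time grid has also been studied. Chernoff [9] found the resulting shift of the stopping boundary. Dupuis and Wang [10] obtained the first-order loss for one-dimensional diffusions.

We determine how far the architecture of [1] can be pushed when both the scheduler and the queue are optimized. For identical plants with the controller of [1], we bound the cost of all schedulers from below and match the bound with local priorities. Three effects have to be controlled at the same accuracy: the lost bandwidth, the slow sampling, and the hard limit of $q$ packets per period. For the exact constants, we also extend the first-order loss of [10] to our multidimensional stopping problem, assuming a regular boundary. Pricing the capacity constraint is a standard relaxation [11]. The main work is to show that its bound can be attained to this accuracy.

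Sections II and III give the model and reduce the cost to a stopping problem. Section IV proves the square-root law for general plants, and Section V determines its constants. Section VI works out examples, and Section VII discusses the limits of the results.

## II. System Model

We use the architecture of [1] with continuous-time noisy plants, as in its simulation example. We write $|x|_Q^2=x^\top Qx$.

### A. Control System Model

The plants $i=1,\dots,N$ obey
$$dx^i=(Ax^i+Gu^i)\,dt+d\xi^i,\qquad x^i(0)=0, \tag{1}$$
where the $\xi^i$ are independent Wiener processes with covariance $W\succ0$. The pair $(A,G)$ is stabilizable, and $A$ is not Hurwitz. For weights $Q,R\succ0$, the cost per loop is
$$J=\limsup_{m\to\infty}\frac1{Nt_m}\sum_i\mathbb E\int_0^{t_m}\big(|x^i|_Q^2+|u^i|_R^2\big)dt,$$
where $t_k=kT$ are the sampling times.

Inputs are held between sampling times. Let $F=e^{AT}$ and $G_T=\int_0^Te^{As}G\,ds$. Let $P_T$ and $K_T$ be the Riccati solution and LQR gain of the sampled plant. Periods at which the sampled plant is not stabilizable are excluded, which does not affect small $T$. Omitting the index $i$, each controller is
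$$\hat x_{k+1}=F\big(\gamma_kx_k+(1-\gamma_k)\hat x_k\big)+G_Tu_k,\qquad u_k=-K_T\hat x_k, \tag{2}$$
with $\hat x_0=0$. Here $\gamma_k=1$ if the sample $x_k$ is forwarded, and $\gamma_k=0$ otherwise.

### B. Virtual Link Model

The link has bandwidth $B$ and delay $D$, and packets have size $L$. A queue of capacity $q\in\{1,\dots,N\}$ is operated at the shortest period that [1] permits,
$$T=qL/B+D. \tag{3}$$
Define
$$\mu=\frac{B}{NL},\qquad h=\frac1\mu,\qquad \delta=\frac{BD}{L}=\mu ND .$$
Thus $\mu$ is the nominal packet rate per loop, and $\delta$ is the bandwidth–delay product in packets. The usable rate per loop is
$$\frac q{NT}=\mu\Big(1-\frac DT\Big). \tag{4}$$
Throughout, the plant, the weights and $\mu$ are fixed. Constants, including $C$ and those in $O(\cdot)$, depend only on these data.

### C. Priority Scheduler Model

A *scheduler* selects at most $q$ loops at each $t_k$. It may be randomized and may use the entire past of all plants. We denote the infimum of $J$ over all schedulers by $J^*(q)$.

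In a *priority scheduler*, each sensor either stays silent or attaches to its sample a value computed from its own history. The queue forwards the $q$ packets with the smallest values, breaks ties by loop index, and drops the rest. As in the basic scheme of [1], sensors learn through acknowledgments whether their packets were forwarded.

## III. Problem Statement

We seek $\min_qJ^*(q)$, the minimizing capacities, and a priority scheduler that attains the minimum asymptotically. We first express the cost through the prediction errors.

Let $P$ and $K$ be the continuous-time Riccati solution and gain, and put
$$\Gamma=K^\top RK=A^\top P+PA+Q,\qquad c(x)=|x|_\Gamma^2 .$$
Since $A$ is not Hurwitz, $\Gamma\neq0$. The matrix $\Delta=P_T-P$ is positive semidefinite, because holding the input is a restriction. Moreover $\Delta=O(T^2)$: for the noise-free plant, holding $-Kx(t_k)$ is stabilizing for small $T$ and has excess cost $\sum_k\int_{t_k}^{t_{k+1}}c(x(t)-x(t_k))\,dt=O(T^2)|x(0)|^2$. Define $H_T$ by
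$$|x|_{H_T}^2=\int_0^Tc(e^{As}x)\,ds+|Fx|_\Delta^2, \tag{5}$$
so that $H_T=T\Gamma+O(T^2)$.

Let $X$ obey $dX=AX\,dt+d\xi$ and be reset to zero at every $t_k$ with $\gamma_k=1$. By (2), the error $e_k=x_k-\hat x_k$ equals $X_{t_k-}$.

**Lemma 1.** For every scheduler and every loop,
$$\mathbb E\int_0^{t_m}\!\big(|x|_Q^2+|u|_R^2\big)dt+\mathbb E|x_m|_{P_T}^2=t_m\operatorname{tr}(PW)+\mathbb E\int_0^{t_m}\!c(X)\,dt+\sum_{k<m}\mathbb E\gamma_k|e_k|_{H_T}^2+\mathbb E|e_m|_\Delta^2 . \tag{6}$$

*Proof.* Let $\ell(x,u)$ be the noise-free cost of one period. Then $|x|_{H_T}^2=\ell(x,0)+|Fx|_{P_T}^2-|x|_P^2$. The Riccati equation gives, for some $S\succ0$,
$$\ell(x,u)+|Fx+G_Tu|_{P_T}^2-|x|_{P_T}^2=|u+K_Tx|_S^2 .$$
Taking $u=0$ shows that $K_T^\top SK_T=H_T-\Delta$. Put $a_T=\mathbb E[\int_0^T|X|_Q^2dt+|X_{T-}|_{P_T}^2]$ for $X_0=0$. The left side of (6) then equals
$$ma_T+\sum_{k<m}\mathbb E|e_k|_{H_T-\Delta}^2 . \tag{7}$$
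Dynkin's formula for $|X|_P^2$ on one period gives
$$T\operatorname{tr}(PW)+\mathbb E\int_{t_k}^{t_{k+1}}c(X)\,dt=a_T+\mathbb E(1-\gamma_k)|e_k|_{H_T}^2-\mathbb E|e_{k+1}|_\Delta^2 .$$
Sum over $k$, use $e_0=0$, and substitute into (7). ∎

The cost thus consists of a running error cost and a charge $|e_k|_{H_T}^2$ for each packet. We call the interval between two resets a *cycle*. Within a cycle, $X$ is the free diffusion with generator $\mathcal L$, started at $0$ unless a subscript says otherwise. Stopping times may refer to any filtration in which $\xi$ is a Wiener process, and are required to satisfy $\mathbb E\int_0^\tau(1+c)\,dt<\infty$. For $\vartheta>0$ let
$$w_\vartheta(x)=\sup_\tau\mathbb E_x\int_0^\tau(\vartheta-c(X_t))\,dt. \tag{8}$$
Let $w_\vartheta^T$ be the same supremum over $\tau\in T\mathbb N_0$, with $w^0_\vartheta=w_\vartheta$, and let $r_\vartheta^T=w_\vartheta-w_\vartheta^T$.

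**Lemma 2.** The following hold uniformly for $T\in[0,1]$ and for $\vartheta$ in a compact subset of $(0,\infty)$.

(a) $w_\vartheta$ is bounded, continuous in $x$, and Lipschitz in $\vartheta$. The first admissible time $\tau_\vartheta^T$ at which $w_\vartheta^T(X)=0$ is optimal. We write $\tau_\vartheta=\tau_\vartheta^0$.

(b) We have $c\ge\vartheta$ on $\{w_\vartheta=0\}$, and
$$w_\vartheta(x)-\mathbb E_x\int_0^\tau(\vartheta-c)\,dt=\mathbb E_x\Big[w_\vartheta(X_\tau)+\int_0^\tau(c-\vartheta)\mathbf 1_{\{w_\vartheta(X)=0\}}dt\Big]. \tag{9}$$

(c) If $\mathbb E_x\int_0^\tau(\vartheta-c)\,dt\ge0$, then $\mathbb E_x\tau\le C$ and $\mathbb E_x|X_\tau|^2\le C(1+|x|^2)$. For $\tau=\tau_\vartheta^T$ started at $0$, also $\mathbb E\tau^2+\mathbb E\sup_{t\le\tau}|X_t|^4\le C$.

(d) $0\le r_\vartheta^T(x)\le CT(1+|x|^2)$.

*Proof.* Let $V(x)=|x|_\Pi^2$, where $(A-GK)^\top\Pi+\Pi(A-GK)=-2I$. Then
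$$\mathcal LV\le-|x|^2+C(1+c(x)). \tag{10}$$
Put $\Lambda=\int_0^\tau(1+c)\,dt$. The martingale part of $V(X)$ has quadratic variation at most $C\int|X|^2dt$. Itô's formula and the Burkholder–Davis–Gundy inequality therefore give, for $p=1,2$,
$$\mathbb E_x\Big(\sup_{t\le\tau}|X_t|^2+\int_0^\tau|X|^2dt\Big)^p\le C\big(1+|x|^{2p}+\mathbb E_x\Lambda^p\big). \tag{11}$$

We first bound $w_\vartheta$. Let $\Xi=\int_0^sc(X)\,dt$. Since $A$ is not Hurwitz, $\mathbb E_0|X_t|^2\to\infty$, so (10) gives $\mathbb E_0\Xi/s\to\infty$. As $\Xi$ is the squared norm of a Gaussian element, $\mathbb E_xe^{-a\Xi}\le(1+2a\mathbb E_0\Xi)^{-1/2}$ for all $a>0$ and all $x$. Taking $a=1/(2\vartheta s)$, we can fix $s$ such that $\mathbb P_x(\Xi>2\vartheta s)\ge1/2$ for all $x$.

The integral $\int_0^{\tau\wedge s}(\vartheta-c)\,dt$ is at most $\vartheta s$, and it is at most $-\vartheta s$ on $\{\tau\ge s,\ \Xi>2\vartheta s\}$. Its mean is thus at most $2\vartheta s\,\mathbb P_x(\tau<s)$. Summing over consecutive intervals of length $s$ gives $w_\vartheta\le2\vartheta s$.

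A rule of nonnegative value has $\mathbb E_x\tau\le w_{\vartheta+1}(x)\le C$, and hence $\mathbb E_x\Lambda\le C_0$ for a constant $C_0$. With (11), this proves the first part of (c). It also gives the Lipschitz bound. Further, imposing a horizon $t$ loses at most $C/t$, so $w_\vartheta$ is a uniform limit of continuous finite-horizon values.

We now use standard facts on optimal stopping of nondegenerate diffusions [12], [13]. The first entry into the zero set of the value function is optimal. The function $w_\vartheta$ lies in $W^{2,p}_{\rm loc}$ for all $p<\infty$ and satisfies $\mathcal Lw_\vartheta=(c-\vartheta)\mathbf 1_{\{w_\vartheta>0\}}$ almost everywhere, and Itô's formula applies to it. This yields (a) and (9). If $c(x)<\vartheta$, waiting briefly has positive value, so $w_\vartheta(x)>0$.

For $\tau_\vartheta^T$ we have $\mathbb E_x\Lambda\le C_0$ from every starting point. If $T=0$, the Markov property gives $\mathbb E\Lambda^2\le2C_0^2$. If $T>0$, split $\Lambda$ into the contributions of single periods. The cross terms again total at most $2C_0^2$. Each contribution is conditionally a nonnegative Gaussian quadratic form with mean at most $C_0$, and the second moment of such a form is at most three times its squared mean. So the squares total at most $3C_0^2$, and (11) completes (c).

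Finally, rounding $\tau_\vartheta$ up to the grid loses at most $CT(1+\mathbb E_x|X_{\tau_\vartheta}|^2)$, which gives (d). ∎

The function $\vartheta\mapsto w_\vartheta(0)$ is positive and convex, and $\mathbb E\tau_\vartheta$ is a subgradient. It grows superlinearly, as deterministic stopping times show. As $\vartheta\downarrow0$, the times $\tau_\vartheta$ decrease and $\mathbb E\int_0^{\tau_\vartheta}c\,dt\le\vartheta\mathbb E\tau_\vartheta\to0$. Since $c(X_t)>0$ for almost every $t$, this forces $\mathbb E\tau_\vartheta\to0$. Hence $\vartheta-\mu w_\vartheta(0)$ has a maximizer $\theta>0$, and we set
$$\lambda=w_\theta(0),\qquad J_0=\operatorname{tr}(PW)+\theta-\mu\lambda . \tag{12}$$
This is the Lagrangian value of an *ideal link*, which gives each loop the average rate $\mu$ with continuous monitoring and no delay. We write $\operatorname{loss}(\tau)$ for the quantity (9) with $x=0$ and $\vartheta=\theta$.

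## IV. Queue Capacity for General Plants

### A. Lower Bound for All Schedulers

Let $\chi_s(x)=\min\{1,\int_0^sc(e^{At}x)\,dt\}$. By (5), the packet charge is at least $\chi_s$ for every $s\le T$.

**Lemma 3.** For each $\kappa'\in(0,\theta)$ there is $s_0>0$ such that all $s\le s_0$ and all stopping times satisfy
$$\operatorname{loss}(\tau)+\mathbb E\chi_s(X_\tau)\ge\kappa's. \tag{13}$$

*Proof.* Suppose that (13) fails along a sequence $s\to0$. Then the losses tend to zero. By Lemma 2(c) the laws of $X_\tau$ are tight, and by (9) every limit law is carried by $\{w_\theta=0\}\subset\{c\ge\theta\}$. Since $\chi_s/s\to c$ locally uniformly, $\liminf\mathbb E\chi_s(X_\tau)/s\ge\theta$. This is a contradiction. ∎

Consider any scheduler with $J<\infty$, and take $s\le\min\{T,s_0\}$ with $\kappa's\le\lambda/2$. End the last cycle of every loop at $t_m$. Each cycle length is a stopping time for the joint filtration. By (13), conditionally on the past, every cycle satisfies
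$$\mathbb E\Big[\int_0^\tau(c-\theta)\,dt+\chi_s(X_\tau)\Big]\ge-(\lambda-\kappa's).$$
There are at most $N+qm$ cycles, and the charges added at $t_m$ total at most $N$. Since $\ell$ is positive definite and $J<\infty$, the sum $\sum_i\mathbb E|x_m^i|^2$ is bounded along a subsequence. Summing over cycles and using (6) along that subsequence gives
$$J\ge\operatorname{tr}(PW)+\theta-(\lambda-\kappa's)\frac q{NT}.$$
By (4) and (12), this reads
$$J\ge J_0+\mu\lambda\frac DT+\mu\kappa's\Big(1-\frac DT\Big). \tag{14}$$

### B. A Priority Scheduler

Put $\varepsilon=T+D/T$ and assume that $\varepsilon$ is small. We tune a stopping rule so that its mean is exactly $h_T=NT/q=h/(1-D/T)$.

Choose $\vartheta_-<\theta<\vartheta_+$ such that all subgradients of $w_\vartheta(0)$ are below $h$ at $\vartheta_-$ and above $h$ at $\vartheta_+$. The convex functions $\vartheta\mapsto w_\vartheta^T(0)$ converge to $w_\vartheta(0)$ and have subgradients $\mathbb E\tau_\vartheta^T$. For small $\varepsilon$ we therefore have $\mathbb E\tau^T_{\vartheta_-}<h_T<\mathbb E\tau^T_{\vartheta_+}$. Bisection yields $\vartheta_1,\vartheta_2\in[\vartheta_-,\vartheta_+]$ with $|\vartheta_1-\vartheta_2|\le T^2$ whose mean stopping times bracket $h_T$.

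Let $\tau$ be the mixture of $\tau_{\vartheta_1}^T$ and $\tau_{\vartheta_2}^T$ with mean $h_T$. We have $\tau\ge T$, because $w_{\vartheta_j}^T(0)>0$. Since $h$ is a subgradient at $\theta$,
$$\operatorname{loss}(\tau^T_{\vartheta_j})\le r^T_{\vartheta_j}(0)+(\vartheta_j-\theta)\big(\mathbb E\tau^T_{\vartheta_j}-h\big).$$
Averaging gives
$$\operatorname{loss}(\tau)\le\max_jr_{\vartheta_j}^T(0)+|\vartheta_1-\theta|\,(h_T-h)+O(T^2)=O(\varepsilon). \tag{15}$$

The scheduler works as follows. After each reset, a sensor stays silent until the rule $\tau$ fires on its own error. We call this event a *request*. The sensor then sends its current sample in every period until one is forwarded, using the time of the request as the priority value. Requests are thus served in order of arrival, although the queue keeps no state.

This system runs exactly at critical load. Let $Z_k$ be the number of requests still waiting after step $k$. The next lemma is a second-moment counterpart of the square-root behavior of critically loaded loss systems [14].

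**Lemma 4.** $\limsup_{k\to\infty}\mathbb EZ_k^2\le CN$.

*Proof.* Number the cycles of all loops by starting step $s_\nu$, and then by loop index. Let $n_\nu\ge1$ be the number of steps until the request. Each cycle uses fresh noise, so $n_\nu$ has the law of $\tau/T$ and is independent of $n_1,\dots,n_{\nu-1}$. These earlier variables determine $s_\nu$. The mean of $n_\nu$ is $\bar n=N/q$, and $\mathbb En_\nu^2\le C\bar n^2$ by Lemma 2(c). Put $p_j=\mathbb P(n_\nu>j)$ and
$$M_k=\sum_\nu\big(\mathbf 1_{\{s_\nu+n_\nu>k\}}-p_{k-s_\nu}\big).$$
Terms with $s_\nu\ge k$ vanish. Let $I_k$ be the number of unused slots at step $k$. Counting the silent sensors gives
$$N-Z_k=Np_k+\sum_{j=0}^{k-1}p_j(q-I_{k-j})+M_k .$$
Since $q\sum_{j\ge0}p_j=N$, it follows that
$$Z_k=\sum_{j=0}^{k-1}p_jI_{k-j}-M_k+o(1), \tag{16}$$
where the $o(1)$ term is deterministic and refers to $k\to\infty$.

As a sum over $\nu$, $M_k$ consists of martingale differences bounded by one. At most $q$ cycles start at each positive step, so $\mathbb EM_k^2\le Np_k+q\bar n\le2N$. For large $k$ and $l>k$, the predictable variance of $M_l-M_k$ is likewise at most $Np_k+q(l-k)\le2q(l-k)$. The martingale Rosenthal inequality [15] gives $\mathbb E(M_l-M_k)^4\le Cq^2(l-k)^2$.

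Take $b=\lceil\bar n/2\rceil$. Dyadic chaining yields
$$\Big\|\max_{0\le j\le b}|M_{k+j}-M_k|\Big\|_4\le C\sum_{i\ge0}2^{i/4}\big(qb2^{-i}\big)^{1/2}\le C\sqrt N .$$
By the Paley–Zygmund inequality, $p_{b-1}\ge1/C$.

Consider a block of $b$ consecutive steps. If it contains an unused slot, let $k$ be its last step with $I_k>0$. Then $Z_k=0$, and (16) gives $p_{b-1}\sum_{\rm block}I\le M_k+o(1)$. Hence the number of unused slots in every sufficiently late block has $L^2$ norm at most $C\sqrt N$.

Now split the sum in (16) into blocks. Their weights total at most $\sum_{i\ge0}p_{ib}\le1+\bar n/b\le3$, and the finitely many early blocks have vanishing weight. The claim follows. ∎

We next bound the cost of waiting. The waiting time $\omega$ of a request is determined by the global state when the request is made, because later requests cannot overtake it. Also $\omega\le T\lceil N/q\rceil\le C$. Conditionally on that state, waiting raises the running cost and packet charge of the cycle by at most $C\omega(1+|X_\tau|^2)$.

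A request counted in $Z_k$ has at most $1+Z_k/q$ steps left to wait. Using $j^2\le2(1+\dots+j)$, the requests made up to step $m$ satisfy
$$\sum\omega^2\le2T^2\sum_{k\le m+N}Z_k\Big(1+\frac{Z_k}q\Big).$$
At most $N+qm$ cycles have started by then, and $\mathbb E|X_\tau|^4\le C$. By Cauchy–Schwarz and Lemma 4, waiting contributes to $J$ at most
$$\frac CN\sqrt{q\sqrt N+N}\le C\big(T^{1/2}N^{-1/4}+N^{-1/2}\big),$$
where we used $q\le\mu NT$.

Without waiting, a cycle has mean cost $\theta h_T-\lambda+\operatorname{loss}(\tau)+\mathbb E|X_\tau|_{H_T}^2$. Cycles start at a rate of at most $1/h_T$ per loop. Resets only decrease $V$, so (10) gives $\mathbb E|e_m|^2\le C(t_m+\mathbb E\int_0^{t_m}c\,dt)$. The last term of (6) therefore contributes $O(T^2)$. Altogether,
$$J\le J_0+\mu\lambda\frac DT+\frac{\operatorname{loss}(\tau)+T\,\mathbb Ec(X_\tau)}{h_T}+O\big(T^2+T^{1/2}N^{-1/4}+N^{-1/2}\big). \tag{17}$$
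We have in fact bounded the upper limit of the normalized expression (7), which dominates $J$. The derivation also holds for $D=0$. This gives the first main result.

**Theorem 1.** In the model of Sec. II there are constants $c_1,c_2,\varepsilon_0,D_0>0$ with the following properties.

(a) For all $N$, $D$ and $q$, every scheduler satisfies $J\ge J_0+c_1\min\{T+D/T,\,1\}$.

(b) If $\delta\ge1$ and $T+D/T\le\varepsilon_0$, a priority scheduler achieves $J\le J_0+c_2(T+D/T)$.

(c) If $\delta\ge1$ and $D\le D_0$, then $\min_qJ^*(q)-J_0=\Theta(\sqrt D)$, and every minimizing capacity satisfies
$$q^*=\Theta\big(\sqrt{N\delta}\big)=\Theta\Big(\sqrt{NBD/L}\Big).$$

*Proof.* For (a), use (14) with $\kappa'=\theta/2$ and $s=\min\{T,s_0,\lambda/\theta\}$. Its right side is at least $J_0+\mu\kappa's+\mu\lambda D/(2T)$.

For (b), note that $N^{-1/2}=\sqrt{\mu D/\delta}$ and $\varepsilon\ge2\sqrt D$. The error term in (17) is thus
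$$O\big(\varepsilon^2+\varepsilon\delta^{-1/4}\big), \tag{18}$$
and (15) and Lemma 2(c) bound the other terms.

For (c), the choice $q=\lceil\mu N\sqrt D\rceil$ gives $T=\sqrt D+O(D)$, so (b) gives excess cost $O(\sqrt D)$. By (a), this order is optimal and forces $T=\Theta(\sqrt D)$. Then $q=\mu N(T-D)=\Theta(\sqrt{N\delta})$. ∎

In particular, when $\delta\ge1$, both $q=1$ and $q=N$ stay a constant away from $J_0$, whatever the scheduler.

## V. Exact Constants for Regular Trigger Boundaries

Let $Y=X_{\tau_\theta}$ and $g=c-\theta$. We call a boundary point $y$ of $\{w_\theta>0\}$ *regular* if, near $(y,\theta)$,
$$w_\vartheta(x)=\big(d(x,\vartheta)^+\big)^2$$
for a $C^2$ function $d$ with $\nabla_xd\ne0$ and $\partial_\vartheta d>0$. The problem is *regular* if $Y$ is almost surely a regular point. We assume this throughout the section.

Countably many such neighborhoods cover the regular points, and we let $d$ refer to one that contains $Y$. Letting $x\to y$ in $\mathcal Lw_\theta=g$ shows that
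$$|\nabla_xd(y,\theta)|_W^2=g(y)>0. \tag{19}$$

Regularity has two further consequences. First,
$$\operatorname{loss}(\tau_j)\to0\quad\Longrightarrow\quad\tau_j\to\tau_\theta\ \text{ and }\ X_{\tau_j}\to Y\ \text{ in probability.} \tag{20}$$
Indeed, $w_\theta(X)$ is bounded away from zero on each compact subinterval of $[0,\tau_\theta)$. By (19), $X$ spends positive time in $\{w_\theta=0,\ g>0\}$ immediately after $\tau_\theta$. So (9) penalizes both early and late stopping.

Second, (20) gives $\tau_\vartheta\to\tau_\theta$ as $\vartheta\to\theta$. Hence $w_\vartheta(0)$ is differentiable at $\theta$, and $\mathbb E\tau_\theta=h$. Since $\partial_\vartheta d>0$, we have $\tau_\vartheta<\tau_\theta$ for $\vartheta<\theta$ and $\tau_\vartheta>\tau_\theta$ for $\vartheta>\theta$. The maximizer $\theta$ is therefore unique, and $\vartheta_\pm$ in Sec. IV-B can be chosen arbitrarily close to it.

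The next lemma says that the grid costs as much as overstaying the optimal time by a quarter of a period. Its one-dimensional limit problem goes back to [9], [10], and the overshoot variance used below is classical [16]. We pass to the limit by the method of relaxed limits [17].

**Lemma 5.** As $T\to0$ and $\vartheta\to\theta$, we have $r_\vartheta^T(0)/T\to\frac14\mathbb Eg(Y)$.

*Proof. Step 1: the limit problem.* For a standard Brownian motion $\beta$, define
$$(\mathcal Tf)(z)=\min\Big\{(z^+)^2,\ \mathbb E\Big[\int_0^1\mathbf 1_{\{z+\beta_t<0\}}dt+f(z+\beta_1)\Big]\Big\}.$$
We construct a bounded continuous fixed point $\varphi\ge0$ with $\varphi(\infty)=1/4$.

Let $\eta,\eta_1,\eta_2,\dots$ be the sizes of the descending ladder steps of the standard Gaussian walk, and put $z_0=\mathbb E\eta^2/(2\mathbb E\eta)$. For the walk started at $z$, let $\psi(z)$ be the mean square of its first position in $(-\infty,z_0]$. A ladder step from $y$ changes the mean square by $-2\mathbb E\eta\,(y-z_0)$. Hence
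$$\psi(z)=z^2-\pi(z),\qquad \pi(z)=2\mathbb E\eta\sum_{j\ge0}\mathbb E(z-z_0-\eta_1-\dots-\eta_j)^+ .$$
The function $\pi$ is continuous and nondecreasing, and it vanishes for $z\le z_0$.

For $z>z_0$ we have $\psi(z)=\mathbb E\psi(z+\beta_1)$, that is, $\mathbb E\pi(z+\beta_1)=1+\pi(z)$. Letting $z\downarrow z_0$ and using monotonicity gives $\mathbb E\pi(z+\beta_1)\le1$ for $z\le z_0$. Thus $\psi(z)=\min\{z^2,\mathbb E\psi(z+\beta_1)\}$ for all $z$. By Itô's formula for $(z^-)^2$, the function $\varphi(z)=\psi(z)-(z^-)^2\ge0$ satisfies $\varphi=\mathcal T\varphi$.

As $z\to\infty$, the overshoot below $z_0$ converges, with its second moment, to a variable $\rho$ with density $\mathbb P(\eta>\cdot)/\mathbb E\eta$. Its mean is $z_0$, so $\varphi(\infty)=\operatorname{Var}\rho$. The Wiener–Hopf factorization $1-e^{-s^2/2}=|1-\mathbb Ee^{is\eta}|^2$ gives
$$|\mathbb Ee^{is\rho}|^2=\frac{1-e^{-s^2/2}}{s^2/2}=1-\frac{s^2}4+O(s^4).$$
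Hence $\operatorname{Var}\rho=1/4$.

*Step 2: convergence near a regular point $y$.* By (9), the Bellman equation for $w^T_\vartheta$ becomes
$$r_\vartheta^T(x)=\min\Big\{w_\vartheta(x),\ \mathbb E_x\Big[\int_0^T(c-\vartheta)\mathbf 1_{\{w_\vartheta(X)=0\}}dt+r_\vartheta^T(X_T)\Big]\Big\}.$$
Consider all sequences $(T,\vartheta,x)\to(0,\theta,y)$ with $d(x,\vartheta)/\sqrt{g(y)T}\to z$. Let $\overline f(z)$ and $\underline f(z)$ be the largest and smallest limit points of $r_\vartheta^T(x)/(g(y)T)$ along them. These functions are semicontinuous, nonnegative and bounded, by Lemma 2(d).

Realize the rescaled noises on one probability space. By (19), along each such sequence $d(X_{Tt},\vartheta)/\sqrt{g(y)T}\to z+\beta_t$, uniformly for $t\in[0,1]$. Fatou's lemma, with domination from Lemma 2(d), gives $\overline f\le\mathcal T\overline f$ and $\underline f\ge\mathcal T\underline f$.

Suppose that bounded nonnegative functions satisfy $f_1\le\mathcal Tf_1$ and $f_2\ge\mathcal Tf_2$. Then $v=(f_1-f_2)^+$ vanishes on $(-\infty,0]$ and satisfies $v(z)\le\mathbb Ev(z+\beta_1)$. The Gaussian walk reaches $(-\infty,0]$ almost surely, so optional stopping gives $v=0$. Comparing with $\varphi$ shows that $\overline f=\underline f=\varphi$.

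*Step 3: convergence at the origin.* Fix $\alpha>0$. Let $\zeta$ be the first time at which $w_\vartheta(X)\le\alpha T$, and let $\sigma$ be $\zeta$ rounded up to the grid. Then
$$\mathbb E\min\{\alpha T,\ r_\vartheta^T(X_\sigma)\}\le r_\vartheta^T(0)\le\mathbb E\Big[\int_\zeta^\sigma(c-\vartheta)\mathbf 1_{\{w_\vartheta(X)=0\}}dt+r_\vartheta^T(X_\sigma)\Big]. \tag{21}$$
The right inequality follows by waiting until $\sigma$ and then acting optimally. For the left one, a grid time either precedes $\zeta$, where $w_\vartheta>\alpha T$, or is at least $\sigma$.

Since $\zeta\le\tau_\vartheta$ and $w_\vartheta\to w_\theta$ uniformly, we have $\zeta\to\tau_\theta$ and $X_\sigma\to Y$ in probability. With probability tending to one, $d(X_\zeta,\vartheta)=\sqrt{\alpha T}$. On $[\zeta,\sigma]$, the displacement of $X$ divided by $\sqrt T$ is tight, uniformly in $\alpha$.

Now let $(T,\vartheta)\to(0,\theta)$, and then let $\alpha\to\infty$. The integral in (21) vanishes with probability tending to one. By Step 2, $r_\vartheta^T(X_\sigma)/T\to g(Y)\varphi(\infty)$ in probability. After division by $T$, all variables in (21) are bounded in $L^2$, by Lemma 2(c) and (d). Both sides therefore tend to $\mathbb Eg(Y)/4$. ∎

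Each packet thus pays $T\,\mathbb Ec(Y)$ for its transfer and $T\,\mathbb Eg(Y)/4$ for the grid, to first order. We set
$$\kappa=\mathbb Ec(Y)+\tfrac14\mathbb Eg(Y)$$
and obtain the second main result.

**Theorem 2.** Suppose that the problem is regular. As $T\to0$, $D/T\to0$ and $\delta\to\infty$,
$$J^*(q)-J_0=(1+o(1))\,\mu\Big(\kappa T+\lambda\frac DT\Big),$$
and a priority scheduler attains this value. Consequently, as $D\to0$ and $\delta\to\infty$,
$$\min_qJ^*(q)-J_0\sim2\mu\sqrt{\kappa\lambda D},\qquad q^*\sim\sqrt{\frac{\mu\lambda}\kappa\,N\delta}\,.$$

*Proof.* For stopping times in $s\mathbb N_0$, inequality (13) holds with any $\kappa'<\kappa$ and all small $s$. Otherwise, along a sequence of violations the losses would tend to zero. Then (20) and Fatou's lemma would give $\liminf\mathbb E\chi_s(X_\tau)/s\ge\mathbb Ec(Y)$. Lemma 5 gives $\operatorname{loss}(\tau)\ge r^s_\theta(0)=s\,\mathbb Eg(Y)/4+o(s)$, so we would have a contradiction. Now (14) with $s=T$ is the lower bound.

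For the upper bound, choose $\vartheta_1,\vartheta_2\to\theta$. By (15) and Lemma 5, $\operatorname{loss}(\tau)\le T\,\mathbb Eg(Y)/4+o(\varepsilon)$. By (20) and Lemma 2(c), $\mathbb Ec(X_\tau)\to\mathbb Ec(Y)$. Insert these estimates and (18) into (17).

By Theorem 1, the minimizers have $T=\Theta(\sqrt D)$, so the expansion applies to them. It is minimized at $T\sim\sqrt{\lambda D/\kappa}$. This value is attainable, since admissible periods are spaced by $L/B=D/\delta$. Finally, $q=\mu N(T-D)$. ∎

## VI. Evaluation

### A. Scalar Plants

Let $A\ge0$ be scalar. For $b>0$, put
$$\vartheta(b)=\Gamma\,\frac{\int_0^by^2e^{Ay^2/W}dy}{\int_0^be^{Ay^2/W}dy}.$$
This is a smooth bijection of $(0,\infty)$ with $\vartheta'>0$ and $\vartheta(b)<\Gamma b^2$. Let $w$ be even, equal to zero for $|x|\ge b$, and determined on $[0,b]$ by
$$w'(x)=\frac2We^{-Ax^2/W}\int_0^x(\Gamma y^2-\vartheta)e^{Ay^2/W}dy .$$
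Then $w$ is $C^1$, is positive for $|x|<b$, and satisfies $\mathcal Lw\le c-\vartheta$ with equality there. Itô's formula shows that $w=w_\vartheta$. From the inside, $w$ is analytic with a zero of order exactly two at $b$. So every scalar plant in our model is regular, and $\kappa=(5\Gamma b^2-\theta)/4$ with $\vartheta(b)=\theta$.

Here neither timers nor silent sensors are needed. The quadratic priorities
$$v_k^i=-(x_k^i-\hat x_k^i)^2$$
attain the upper bounds in both theorems. They have the form used in [1] and implement the maximum-error-first rule [18].

To see this, we use a standard coupling. Suppose that the sorted error magnitudes under this rule are componentwise at most those under another scheduler. Resetting the $q$ largest entries of the first vector, and any $q$ or fewer entries of the second, preserves the order. Propagation can also be coupled to preserve it, since $|Fz+\text{noise}|$ is stochastically increasing in $|z|$. The rule therefore minimizes the sum of (7) over all loops, and that is the quantity bounded in (17).

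### B. Integrators

Let $A=0$, with $G$ of full row rank, so that $\Gamma\succ0$. We use the ellipsoidal solution given in [4]. Let $\Phi\succ0$ solve
$$\Gamma=\Phi W\Phi+\tfrac a2\Phi,\qquad a=\operatorname{tr}(W\Phi).$$
It exists: after normalizing $W=I$ and diagonalizing $\Gamma$, the eigenvalues of $\Phi$ decrease with $a$, so the trace condition has a unique solution. Differentiation and Itô's formula verify that
$$w_\vartheta(x)=\tfrac14\big((2\vartheta/a-|x|_\Phi^2)^+\big)^2 ,$$
so the problem is regular. From $\mathbb E\,YY^\top=hW$ we obtain $\theta=ha^2/2$, $\lambda=h^2a^2/4$ and $\mathbb Ec(Y)=h\operatorname{tr}(\Gamma W)$.

Put $n_e=a^2/\operatorname{tr}((W\Phi)^2)$, which lies between $1$ and the state dimension. Theorem 2 gives
$$q^*\sim\sqrt{\frac{n_e}{2n_e+5}\,N\delta}\,.$$
The constant under the root always lies in $[1/7,1/2)$. For a scalar integrator,
$$J^*(q)-J_0\sim\frac{\Gamma W}6\Big(7T+\frac{hD}T\Big),\qquad q^*\sim\sqrt{\frac{NBD}{7L}} .$$

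For comparison, the experiment in [1] uses an unstable second-order plant with $N=10$ and $\delta\approx1.04$. Its best capacity is $3$, and $\sqrt{N\delta}\approx3.2$. This is only an illustration, since that experiment lies outside the asymptotic regime.

### C. Overlapping Batches

The $\sqrt D$ loss can be avoided if several batches may be in transit at once. Suppose that the queue can tell the sensors within one period which packets it accepted. Let $\delta\ge1$ and let $D$ be small. Take $q=1$ and $T=L/B$, and run the scheduler of Sec. IV-B as though the delay were zero. Packets then arrive after $j=1+\lceil D/T\rceil$ periods, where $jT\le3D$, and the controller predicts from the samples it has received.

Its error is $F^{j-1}e_{k-j+1}$ plus independent noise of covariance $O(D)$. Formula (7) holds with this error in place of $e_k$. We have $H_T-\Delta=O(T)$, and the average of $\mathbb E|e_k|^2$ is bounded by (10). So the extra delay costs $O(D)$, and (17) gives
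$$J\le J_0+O\big(D+N^{-1/2}\big)=J_0+O\big(D+\sqrt{D/\delta}\big).$$
As $D\to0$ and $\delta\to\infty$, this excess is $o(\sqrt D)$. By Theorem 1(a), no scheduler or capacity achieves that under (3), even with instant knowledge of all states.

## VII. Summary and Discussion

For identical plants with fixed bandwidth per loop, small delay and $\delta\ge1$, the best queue capacity in the architecture of [1] is of the order of the geometric mean of $N$ and $\delta$. The remaining excess cost is of order $\sqrt D$, and centralized scheduling cannot reduce this order. For regular problems with $\delta\to\infty$, it cannot reduce the leading constant either. An improvement in order requires a change of architecture, such as overlapping batches.

The lower bounds concern the controller (2). They do not cover controllers that infer information from missing packets. For vector plants, our matching scheduler uses a local timer and allows silence, and we do not show that quadratic priorities suffice. We have verified regularity only for scalar plants and fully actuated integrators. For other plants, Theorem 1 holds unconditionally, while the constant in Theorem 2 remains conditional. The exact constant for bounded $\delta$ and the case of nonidentical plants remain open.
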